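# From Multicalibration to Graph Regularity at Every Level of Strictness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwork, Lee, Lin, and Tankala matched three notions of multi-group fairness with three notions of graph regularity, for edge predictors whose level sets form a product partition. We extend their theorem to a scale indexed by the number $q$ of tests among which a distinguisher may choose. We also show that fairness implies regularity with no hypothesis on level sets if one predicts neighborhoods instead of edges. We determine the number of parts along the whole scale: it is $2^{\Theta(q/\varepsilon^2)}$ until it reaches a tower of height $\Theta(1/\varepsilon^2)$. A partition of size $2^{O(q/\varepsilon^2)}$ can be found with $O(n^2\log^2 n)$ operations, whereas the previous algorithm for $q=1$ was doubly exponential in $\mathrm{poly}(1/\varepsilon)$. Finally, we characterize the case $q=1$ by subgraph counts and obtain the optimal density in the hardcore lemma for real-valued functions.

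## 1 Introduction

Multicalibration [HKRR18] and graph regularity [Sze78, FK99] both replace a complicated object by a simple one that passes a family of tests. Building on [TTV09, Sko17], Dwork, Lee, Lin, and Tankala [DLLT23] made the analogy precise. Their *Regularity-Multicalibration Theorem* pairs multiaccuracy, multicalibration, and strict multicalibration of an edge predictor with Frieze–Kannan, intermediate, and Szemerédi regularity of a vertex partition. (Essentially the same intermediate notion appears in [MS19, Definition 2.1].) Later work has carried techniques across this analogy [DT25], but to our knowledge the theorem itself has not been strengthened.

The theorem has two limitations. First, its passage from fairness to regularity requires the predictor's level sets to be exactly the products $V_j\times V_k$ of a vertex partition. General multicalibration algorithms do not ensure this. Second, it says nothing about the range between ordinary multicalibration, which costs exponentially many parts, and strict multicalibration, which costs a tower. We address both.

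**A Graded Definition.** In ordinary multicalibration one test serves all level sets, while in strict multicalibration each level set gets its own. We let the distinguisher fix $q$ tests and use the best of them on each level set. For graphs, this means fixing $q$ cuts and using the best on each pair of parts. Testing against several witnesses at once has precedents in [FR02, LS07].

**Regularity Without Structure.** The structural hypothesis cannot just be deleted, since the adjacency matrix is itself a perfectly fair edge predictor with at most two level sets. We instead treat each vertex as an individual, whose outcome is a random entry of its neighborhood. Theorem 3.2 shows that the level sets of *every* multicalibrated predictor for this problem form a regular partition, with a constant-factor loss in $\varepsilon$. Binary groups give intermediate regularity, and $q$-bit groups give level $q$.

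**The Price of Strictness.** Our main technical result, Theorem 4.1, shows that this reduction gives the optimal number of parts for every $q$, up to constants in the exponent or the tower height. The lower bounds at the two ends were known: $2^{\Omega(1/\varepsilon^2)}$ is due to Conlon and Fox [CF12], and a tower of height $\Omega(1/\varepsilon^2)$ to Fox and Lovász [FL17]. In between, those theorems give $\max\{2^{\Omega(1/\varepsilon^2)},q\}$. We prove $2^{\Omega(q/\varepsilon^2)}$, using neither as a black box.

**Algorithms, Counting, and Hardcore Sets.** The intermediate regularity algorithm of [DLLT23] enumerates sign patterns on pairs of parts and takes time $\mathrm{poly}(n)\exp(\exp(\mathrm{poly}(1/\varepsilon)))$. Working with neighborhoods lets us treat each part separately, which gives $O(n^2\log^2n)$ operations for all $q$ and $\varepsilon$ (Theorem 5.1). We then show that intermediate regularity is equivalent to having correct subgraph counts in most tuples of parts (Theorem 6.1).

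We also improve both parameters of the real-valued hardcore lemma of [DLLT23] (Theorem 7.1). The density rises from $\alpha^2\gamma/4$ to $\alpha\gamma/4$, which is optimal up to a constant, and the circuit size falls from $O(\alpha^{-6}\gamma^{-4})$ to $O(\alpha^{-2}\gamma^{-3})$. The related lemmas of [CDV24, CGKR25, GPT26] concern Boolean or multiclass labels.

**Organization.** Section 2 gives the definitions, and Section 3 proves the correspondence. Section 4 determines the number of parts, and Section 5 presents the algorithm. Sections 6 and 7 treat subgraph counts and hardcore sets.

**General Notation.** Norms and inner products of functions are taken with respect to uniform probability measures unless stated otherwise. A *kernel* is a function $W:V\times V\to\mathbb R$, and $W[f,g]=\mathbb E_{u,v}\,f(u)W(u,v)g(v)$. We set $\mathrm{tower}(0)=1$ and $\mathrm{tower}(h+1)=2^{\mathrm{tower}(h)}$, rounding real arguments down.

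## 2 The Graded Framework

**Predictors.** A random individual $i$ has a true outcome $o_i^*$. A predictor assigns it a distribution $\tilde p_i$ over outcomes, from which the modeled outcome $\tilde o_i$ is drawn. Let $\delta$ denote statistical distance, and let $\mathcal C$ be a class of functions on the population.

**Definition 2.1.** Let $\mathrm{err}_0(\tilde p)=\max_{c\in\mathcal C}\delta\big((c_i,\tilde o_i),(c_i,o_i^*)\big)$. For $1\le q\le\infty$, let
$$\mathrm{err}_q(\tilde p)=\max_{\mathcal C'\subseteq\mathcal C,\ |\mathcal C'|\le q}\ \mathbb E\Big[\max_{c\in\mathcal C'}\delta\big((c_i,\tilde o_i),(c_i,o_i^*)\mid\tilde p_i\big)\Big].$$

For $q=0,1,\infty$, the condition $\mathrm{err}_q\le\varepsilon$ is respectively $(\mathcal C,\varepsilon)$-multiaccuracy, multicalibration, and strict multicalibration as defined in [DLLT23].

**Partitions.** A graph is a pair $(V,E)$ with $E\subseteq V\times V$. Put $n=|V|$ and $A=\mathbf 1_E$. For a partition $\mathcal P=\{V_1,\dots,V_m\}$, put $w_j=|V_j|/n$ and call the sets $V_j\times V_k$ *blocks*. The operator $\Pi_{\mathcal P}$ averages a function over each part, so $A_{\mathcal P}=\Pi_{\mathcal P}A\Pi_{\mathcal P}$ records the block densities. Write $M=A-A_{\mathcal P}$.

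**Definition 2.2.** Let $\mathrm{irr}_0(\mathcal P)=\max_{S,T\subseteq V}|M[\mathbf 1_S,\mathbf 1_T]|$. For $q\ge1$, let
$$\mathrm{irr}_q(\mathcal P)=\max_{S_1,T_1,\dots,S_q,T_q\subseteq V}\ \sum_{j,k}\ \max_{b\le q}\big|M[\mathbf 1_{S_b\cap V_j},\mathbf 1_{T_b\cap V_k}]\big|.$$
For $q=\infty$, the inner maximum ranges over all pairs of sets.

The condition $\mathrm{irr}_0\le\varepsilon$ is Frieze–Kannan regularity. The conditions $\mathrm{irr}_1\le\varepsilon$ and $\mathrm{irr}_\infty\le\varepsilon$ are the irregularity forms of intermediate and Szemerédi regularity [DLLT23, Section 6.2]. We use three elementary facts.

First, the objective is convex in each indicator function. Allowing $[0,1]$-valued functions in place of sets therefore leaves the maximum unchanged. Allowing $[-1,1]$-valued functions multiplies it by at most $4$.

Second, $\mathrm{irr}_q(\mathcal P)=\mathrm{irr}_\infty(\mathcal P)$ when $q\ge m$. Indeed, blocks with the same value of $j+k\bmod m$ share no rows or columns, so their optimal witnesses combine into one pair $(S,T)$.

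Third, for all $s,t:V\to\mathbb R$,
$$M[s,t]=A[s-\Pi_{\mathcal P}s,\ t]+A[\Pi_{\mathcal P}s,\ t-\Pi_{\mathcal P}t].\tag{1}$$

## 3 Graph Regularity as Unstructured Multicalibration

In the *edge prediction problem* of [DLLT23], the individual is a uniform pair $(u,v)$, its outcome is $A(u,v)$, and the groups are the rectangles $S\times T$. We add a second problem.

**Definition 3.1.** Let $Z=V\times\{\mathrm{out},\mathrm{in}\}$, and set $R(u,(v,\mathrm{out}))=A(u,v)$ and $R(u,(v,\mathrm{in}))=A(v,u)$. In the *neighborhood prediction problem*, the individual is a uniform vertex $u$. Its outcome is $(z,R(u,z))$ for an independent uniform $z\in Z$. Let $\mathcal C_q$ be the class of all functions $V\to\{0,1\}^q$.

**Theorem 3.2 (Graded Regularity-Multicalibration).** *The following hold for every graph and every $\varepsilon>0$.*

*(a) For $0\le q\le\infty$, the edge predictor $A_{\mathcal P}$ satisfies $\mathrm{err}_q(A_{\mathcal P})\le2\,\mathrm{irr}_q(\mathcal P)$.*

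*(b) For $0\le q\le\infty$, if the level sets of an edge predictor $\tilde p$ are the blocks of $\mathcal P$, then $\mathrm{irr}_q(\mathcal P)\le2\,\mathrm{err}_q(\tilde p)$.*

*(c) Let $\tilde p$ be any neighborhood predictor, with level sets $\mathcal P$. If $\tilde p$ is $(\mathcal C_1,\varepsilon)$-multiaccurate, then $\mathrm{irr}_0(\mathcal P)\le16\varepsilon$. If it is $(\mathcal C_q,\varepsilon)$-multicalibrated for an integer $q\ge1$, then $\mathrm{irr}_q(\mathcal P)\le16\varepsilon$.*

*(d) For every integer $q\ge1$, some $(\mathcal C_q,\varepsilon)$-multicalibrated neighborhood predictor has at most $2^{q/(4\varepsilon^2)}$ level sets. Some neighborhood predictor with $m\le\mathrm{tower}(1/(2\varepsilon^2))$ level sets is $(\mathcal C_m,\varepsilon)$-multicalibrated.*

At $q=0,1,\infty$, parts (a) and (b) recover the theorem of [DLLT23], and we adapt their calculation. Part (d) is the standard energy increment. The idea behind (c) is that a cut refines rows and columns, and the two refinements can be controlled one at a time.

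*Proof.* Let $Y$ be a level set of an edge predictor, or $V\times V$ if $q=0$. For a rectangle $Q$, put $\Delta=\langle A-\tilde p,\mathbf 1_{Y\cap Q}\rangle$ and $\Delta'=\langle A-\tilde p,\mathbf 1_{Y\setminus Q}\rangle$. The statistical distance for $Q$ conditioned on $Y$, multiplied by $\Pr[Y]$, is $|\Delta|+|\Delta'|$.

(a) Here $Y$ is a union of blocks, so $\Delta=-\Delta'=\langle M,\mathbf 1_{Y\cap Q}\rangle$. This settles $q=0$. For $q\ge1$, apply the triangle inequality over the blocks in $Y$.

(b) If $q\ge1$, then $Y$ is a block. With $\theta=|Y\cap Q|/|Y|$ we have $\langle M,\mathbf 1_{Y\cap Q}\rangle=(1-\theta)\Delta-\theta\Delta'$, which has absolute value at most $|\Delta|+|\Delta'|$. For $q=0$, use convexity and the identity $M[s,t]=(A-\tilde p)[s,t]-(A-\tilde p)[\Pi_{\mathcal P}s,\Pi_{\mathcal P}t]$.

(c) Put $\tilde R(u,z)=|Z|\,\tilde p_u(z,1)$, so that $\Pi_{\mathcal P}\tilde R=\tilde R$. Given a group function $c$, let $\mathcal Q$ be the refinement of $\mathcal P$ by the value of $c$. Write the statistical distance between $(c_u,\tilde o_u,\tilde p_u)$ and $(c_u,o_u^*,\tilde p_u)$ as half an $\ell_1$ distance. The outcomes of the form $(z,1)$ contribute $\frac12\|\Pi_{\mathcal Q}R-\tilde R\|_1$, so multicalibration gives $\|\Pi_{\mathcal Q}R-\tilde R\|_1\le2\varepsilon$. Averaging contracts the $L_1$ norm, so also $\|\Pi_{\mathcal P}R-\tilde R\|_1\le2\varepsilon$. Hence
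$$\|(\Pi_{\mathcal Q}-\Pi_{\mathcal P})R\|_1\le4\varepsilon.\tag{2}$$

Apply this to $c=(\mathbf 1_{S_b})_{b\le q}$ and to $c'=(\mathbf 1_{T_b})_{b\le q}$, obtaining $\mathcal Q$ and $\mathcal Q'$. Each half of $Z$ has measure $1/2$, so the kernel
$$\Pi_{\mathcal Q}A\Pi_{\mathcal Q'}-A_{\mathcal P}=(\Pi_{\mathcal Q}-\Pi_{\mathcal P})A\Pi_{\mathcal Q'}+\Pi_{\mathcal P}A(\Pi_{\mathcal Q'}-\Pi_{\mathcal P})$$
has $L_1$ norm at most $16\varepsilon$. Each $M[\mathbf 1_{S_b\cap V_j},\mathbf 1_{T_b\cap V_k}]$ is the integral of this kernel over a subset of $V_j\times V_k$. Thus $\mathrm{irr}_q(\mathcal P)\le16\varepsilon$.

Under multiaccuracy, the same outcomes give $\mathbb E_z|\mathbb E_u\,s(u)(R-\tilde R)(u,z)|\le2\varepsilon$ for indicators $s$, and hence for all $s:V\to[0,1]$. Using both $s$ and $\Pi_{\mathcal P}s$ cancels $\tilde R$ and yields $\mathbb E_z|\mathbb E_u(s-\Pi_{\mathcal P}s)(u)R(u,z)|\le4\varepsilon$. Each term of (1) is therefore at most $8\varepsilon$ in absolute value.

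(d) Given $\mathcal P$, predict for each vertex the outcome distribution conditioned on its part. Merge parts with equal predictions, which does not change $\Pi_{\mathcal P}R$. The statistical distance for $c$ is now exactly the left side of (2). If it exceeds $\varepsilon$, replacing $\mathcal P$ by $\mathcal Q$ raises the *energy* $\|\Pi_{\mathcal P}R\|_2^2$ by more than $\varepsilon^2$.

All energies lie in an interval of length $\mathbb E_z\mathrm{Var}_uR(u,z)\le1/4$. Starting from $\{V\}$, there are thus at most $1/(4\varepsilon^2)$ steps, each multiplying the number of parts by at most $2^q$. For the second claim, take $q$ at each step to be the current number $m$ of parts, and use $m2^m\le2^{2^m}$. ∎

## 4 The Number of Parts

Let $m(q,\varepsilon)$ be the least $m$ such that every graph has a partition with at most $m$ parts and $\mathrm{irr}_q\le\varepsilon$.

**Theorem 4.1.** *There are absolute constants $c_0,\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $1\le q\le\infty$,*
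$$\min\{2^{c_0q/\varepsilon^2},\ \mathrm{tower}(c_0/\varepsilon^2)\}\ \le\ m(q,\varepsilon)\ \le\ \min\{2^{64q/\varepsilon^2},\ \mathrm{tower}(128/\varepsilon^2)\}.$$
*Moreover, $m(q,\varepsilon)\ge2^{c_0q/\varepsilon^2}$ whenever $q\le\mathrm{tower}(c_0/\varepsilon^2)$. The lower bounds hold for simple undirected graphs.*

The upper bounds follow from Theorem 3.2(c,d). We first outline the lower bound. Each vertex carries an *address*, one of about $q$ possibilities, and for every possible address a string of $\Theta(1/\varepsilon^2)$ signs. Two vertices compare the strings indexed by the sum of their addresses. If a partition determines the addresses, then $q$ cuts suffice to probe the relevant string in every block, so a regular partition must carry information about all the strings. To force the addresses to be determined, we place a sequence of layers underneath.

These layers follow Gowers [Gow97]. Fox and Lovász [FL17] introduced the stopped random walk that bounds their sum, and the idea of collecting irregularity across all layers. We use linear codes as in [HLMS16], and the string comparison is a discrete form of the spherical example of [LS07]. What is new is the addressing, together with an antisymmetric test that controls how many cuts are used.

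### 4.1 The Construction

Fix a finite $q$ and let $B=2^{30}$. We define powers of two $N_0,\dots,N_L$ backwards. The last is the largest power of two not exceeding $q$. While the current term $N_\ell$ exceeds $B$, let $N_{\ell-1}$ be the least power of two that is at least $8\log_2N_\ell$. Then $N_0\le B$, and for $1\le\ell\le L$,
$$N_{\ell-1}\ge240,\qquad N_{\ell-1}^3\le N_\ell,\qquad B^\ell\le N_\ell,\qquad2^{N_{\ell-1}/16}<N_\ell\le2^{N_{\ell-1}/8}.\tag{3}$$
Let $\Omega_\ell$ be the $\mathbb F_2$-vector space of size $N_\ell$.

**Lemma 4.2.** *For $1\le\ell\le L$ there is $\chi_\ell:\Omega_\ell\times\Omega_{\ell-1}\to\{\pm1\}$ such that:*

1. *the functions $\chi_\ell(\cdot,w)$ are orthonormal and have mean zero;*
2. *if $z\ne z'$, then $\chi_\ell(z,w)\ne\chi_\ell(z',w)$ for at least a quarter of all $w$.*

*Proof.* Set $\chi_\ell(z,w)=(-1)^{z\cdot\phi(w)}$ for independent uniform $\phi(w)\in\Omega_\ell$. Property 1 holds when these vectors are distinct and nonzero, which fails with probability at most $N_{\ell-1}^2/N_\ell\le1/240$. By Hoeffding's inequality and a union bound over $z+z'$, property 2 fails with probability at most $N_\ell e^{-N_{\ell-1}/8}\le(2/e)^{30}$. ∎

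Let $D$ be an odd positive integer and $d=D^2$. A vertex $x$ consists of:

- coordinates $x_\ell\in\Omega_\ell$ for $0\le\ell\le L$, of which $x_L$ is the address;
- strings $\xi_a(x)\in\{\pm1\}^d$ for $a\in\Omega_L$;
- an unused coordinate, which lets us make $n$ arbitrarily large.

All combinations occur. Define the symmetric kernels
$$H_\ell(x,y)=\chi_\ell(x_\ell,y_{\ell-1})\,\chi_\ell(y_\ell,x_{\ell-1}),\qquad\Sigma(x,y)=\xi_{x_L+y_L}(x)\cdot\xi_{x_L+y_L}(y),\qquad J=\operatorname{sign}\Sigma.$$
Let $\sigma_\ell(x,y)$ indicate that $|H_1+\dots+H_r|<D$ for all $r<\ell$. Put
$$U=\frac1D\sum_{\ell=1}^L\sigma_\ell H_\ell+J,\qquad W=\frac12+\frac U4.$$
Then $W$ takes values in $[0,1]$. For independent uniform $x,y$, property 1 makes the $H_\ell$ independent uniform signs. Kolmogorov's inequality gives
$$\Pr[\sigma_\ell=0\text{ for some }\ell]\le L/d.\tag{4}$$

The kernel $\operatorname{sign}(\xi\cdot\xi')$ on $\{\pm1\}^d$ annihilates constants and has operator norm at most $1/D$. To see this, note that its eigenvalues are the Fourier coefficients of majority. The constant coefficient is zero, and each other one is bounded in absolute value by the influence of a coordinate. By monotonicity this influence equals a degree-one coefficient, which is at most $d^{-1/2}$ by symmetry and Parseval.

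The next lemma says that later layers barely affect a test aimed at layer $\ell$.

**Lemma 4.3.** *Let $1\le\ell\le L$. Suppose that, for each fixed value of $(x_{\ell-1},y_{\ell-1})$, the kernel $F$ has the form $f(x)g(y)$ with $|f|,|g|\le1$. Then*
$$|\langle F,\sigma_{s+1}H_{s+1}\rangle|\le1/N_s\quad(\ell\le s<L),\qquad|\langle F,J\rangle|\le1/(DN_L).$$

*Proof.* For the second claim put $s=L$. Condition on $x_{<s}$ and $y_{<s}$, so that $F=f\otimes g$. Let $f_w$ and $g_{w'}$ be the restrictions to $x_s=w$ and $y_s=w'$.

In the first claim, $\sigma_{s+1}$ is constant given $w,w'$. Let $\beta_{w,w'}$ be the norm of the projection of $f_w$ onto $\chi_{s+1}(x_{s+1},w')$. In the second claim, let it be the norm of the projection of $f_w$ onto the mean-zero functions of $\xi_{w+w'}$. Define $\beta'_{w',w}$ symmetrically from $g_{w'}$.

Given $w,w'$, the inner product is at most $\beta_{w,w'}\beta'_{w',w}$ in absolute value, with an extra factor $1/D$ in the second claim. In both cases, different $w'$ give orthogonal subspaces. Thus $\sum_{w'}\beta_{w,w'}^2\le1$, and likewise $\sum_w(\beta'_{w',w})^2\le1$. By Cauchy–Schwarz, $\mathbb E_{w,w'}\,\beta_{w,w'}\beta'_{w',w}\le1/N_s$. ∎

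### 4.2 Small Partitions Are Irregular

**Lemma 4.4.** *Suppose $L\le d/1000$. If $\mathcal P$ has at most $m_0=e^{N_Ld/50}/(2B)$ parts, then $\mathrm{irr}_q(\mathcal P)\ge1/(16000B^2D)$, where irregularity is computed with $W$ in place of $A$.*

*Proof.* Let $\mathcal P'$ be the refinement of $\mathcal P$ by $x_0$. Call a kernel $F$ a *test* if:

- for each $y$, the function $F(\cdot,y)$ has mean zero on every part of $\mathcal P'$;
- there is a list of at most $q$ products $f\otimes g$, with $|f|,|g|\le1$, such that $F$ agrees with one of them on each block of $\mathcal P'$.

The first condition gives $\langle F,U\rangle=4\langle F,W-W_{\mathcal P}\rangle$. Split $F$ into at most $B^2$ pieces according to $(x_0,y_0)$. Each piece agrees on every block of $\mathcal P$ with one of $q$ bounded products, so
$$|\langle F,U\rangle|\le16B^2\,\mathrm{irr}_q(\mathcal P).$$
It therefore suffices to find a test with $\langle F,U\rangle\ge1/(1000D)$.

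Draw $x$ uniformly, and then $x'$ uniformly from the part of $\mathcal P'$ containing $x$. This pair is exchangeable. Let $\rho_\ell=\Pr[x_{\le\ell}\ne x'_{\le\ell}]$, so $\rho_0=0$, and let $t\le L$ be the largest index with $\rho_t\le1/32$. In each part choose a most frequent value of $x_{\le t}$. Let $K$ be the set of vertices having the value chosen for their part. The largest frequency is at least the collision probability, so
$$\Pr[x\in K]\ge1-\rho_t\ge31/32.\tag{5}$$

**Case 1: $t<L$.** For $1\le\ell\le t+1$, let $I_\ell(x,x')$ indicate that $x_{<\ell}=x'_{<\ell}$ and $x_\ell\ne x'_\ell$. For $\ell=t+1$, require also that $x,x'\in K$. These events are symmetric and disjoint.

They cover the event $x_{\le t+1}\ne x'_{\le t+1}$, except for pairs that agree up to level $t$ and lie outside $K$. In a part where $x_{\le t}$ has frequencies $p_1\ge p_2\ge\cdots$, such pairs have probability $\sum_{i\ge2}p_i^2\le p_1(1-p_1)$. This is at most half the probability that $x_{\le t}\ne x'_{\le t}$ in that part. Hence
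$$\sum_\ell\mathbb E\,I_\ell\ge\rho_{t+1}-\rho_t/2\ge1/64.\tag{6}$$

Define
$$F_\ell(x,y)=\mathbf 1_K(y)\ \mathbb E_{x'\mid x}\Big[I_\ell(x,x')\,\frac{H_\ell(x,y)-H_\ell(x',y)}2\Big].$$
Disjointness gives $\sum_\ell|F_\ell|\le1$ pointwise. Since $x_{\ell-1}=x'_{\ell-1}$ whenever $I_\ell=1$, we can also write
$$F_\ell(x,y)=\mathbb E_{x'\mid x}\Big[I_\ell\,\frac{\chi_\ell(x_\ell,y_{\ell-1})-\chi_\ell(x'_\ell,y_{\ell-1})}2\Big]\cdot\mathbf 1_K(y)\,\chi_\ell(y_\ell,x_{\ell-1}).\tag{7}$$
Thus Lemma 4.3 applies to $F_\ell$.

Exchanging $x$ and $x'$ shows that $F_\ell(\cdot,y)$ is orthogonal to every function that depends only on $x_{<\ell}$ and the part of $x$. In particular, it has mean zero on each part, and $\langle F_\ell,\sigma_rH_r\rangle=0$ for $r<\ell$. The same exchange, followed by property 2 and (5), gives
$$\langle F_\ell,H_\ell\rangle=\mathbb E\Big[I_\ell\,\mathbf 1_K(y)\Big(\frac{H_\ell(x,y)-H_\ell(x',y)}2\Big)^2\Big]\ge\Big(\frac14-\frac1{32}\Big)\mathbb E\,I_\ell.$$

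Sum over $\ell$ using (6). By (4) and $\sum_\ell|F_\ell|\le1$, inserting the factors $\sigma_\ell$ costs at most $L/d$ in total. Lemma 4.3 handles the later layers and $J$. We obtain
$$D\Big\langle\sum_{\ell\le t+1}F_\ell,\ U\Big\rangle\ge\frac7{2048}-\frac Ld-\sum_{s=1}^L\frac s{N_s}\ge\frac7{2048}-\frac1{1000}-\frac2B>\frac1{500}.$$

It remains to count products. The kernel $\sum_{\ell\le t}F_\ell$ has the form $f_{y_{\le t}}(x)\mathbf 1_K(y)$ with $|f_{y_{\le t}}|\le1$, and on $K$ the part of $y$ determines $y_{\le t}$. So it needs at most $N_0\cdots N_t\le N_t^2$ products. The kernel $F_{t+1}$ is given by (7), whose two factors vanish outside $K$. On $K\times K$ the block determines $(x_t,y_t)$, so this kernel also needs at most $N_t^2$ products. As $N_t^2\le N_{t+1}\le q$, both kernels are tests, and one of them has the required correlation with $U$.

**Case 2: $t=L$.** Let $\mathcal R$ be the refinement of $\mathcal P'$ by membership in $K$. Then $\ln|\mathcal R|\le N_Ld/50$. For $a\in\Omega_L$ and $i\in[d]$, put $\bar\xi_{a,i}=\Pi_{\mathcal R}\xi_{a,i}$.

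Consider a part $Q\in\mathcal R$ of measure $\mu$. Let $v$ be the mean on $Q$ of the vector $\xi$ of all $N_Ld$ signs, and let $|v|$ be its Euclidean length. The usual exponential-moment argument gives
$$e^{|v|^2}\le\mathbb E[e^{v\cdot\xi}\mid Q]\le e^{|v|^2/2}/\mu,$$
so $|v|^2\le2\ln(1/\mu)$. Averaging over parts,
$$\mathbb E_{a,i}\|\bar\xi_{a,i}\|_2^2\le\frac{2\ln|\mathcal R|}{N_Ld}\le\frac1{25}.\tag{8}$$

For $i\in[d]$, writing $a=x_L+y_L$, define
$$F^{(i)}(x,y)=\mathbf 1_K(x)(\xi_{a,i}-\bar\xi_{a,i})(x)\cdot\mathbf 1_K(y)\xi_{a,i}(y).$$
On $K$ the part of $x$ determines $x_{\le L}$. Hence $F^{(i)}$ is a test, with one product for each $a\in\Omega_L$, and it is orthogonal to every $\sigma_\ell H_\ell$.

Given $(x_L,y_L)$, the kernel $J$ has operator norm at most $1/D$. The term involving $\bar\xi_{a,i}$ therefore contributes at most $D^{-1}\mathbb E[\bar\xi_{a,i}^2\mid x_L]^{1/2}$ in absolute value to the conditional inner product with $J$. Since $a$ is uniform and independent of $x_L$, Jensen's inequality and (8) give
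$$\mathbb E_i\langle F^{(i)},U\rangle\ge\frac1d\,\mathbb E\big[\mathbf 1_K(x)\mathbf 1_K(y)\,|\Sigma(x,y)|\big]-\frac1{5D}.$$

Now $\Sigma$ is a sum of $d$ independent signs, so $\mathbb E\Sigma^2=d$ and $\mathbb E\Sigma^4\le3d^2$. Hölder's inequality gives $\mathbb E|\Sigma|\ge D/\sqrt3$. By (5) and Cauchy–Schwarz, pairs outside $K\times K$ contribute at most $D/4$ to this expectation. Some $i$ thus satisfies
$$\langle F^{(i)},U\rangle\ge\frac1D\Big(\frac1{\sqrt3}-\frac14-\frac15\Big)>\frac1{10D}.\qquad∎$$

*Proof of Theorem 4.1.* Suppose first that $q\le q_0=\mathrm{tower}(c_0/\varepsilon^2)$. Let $D$ be the largest odd integer with $1/(16000B^2D)\ge3\varepsilon$, so $d=\Theta(1/\varepsilon^2)$. By (3), $N_\ell\ge2^{N_{\ell-2}}$ for $\ell\ge2$. Hence $q\ge\mathrm{tower}(L/2)$ and $L\le2c_0/\varepsilon^2+1$. Also $N_L>q/2$. Choosing first $c_0$ and then $\varepsilon_0$ small enough ensures that $L\le d/1000$ and $m_0\ge2^{c_0q/\varepsilon^2}$.

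By Lemma 4.4, every partition with at most $m_0$ parts has $\mathrm{irr}_q\ge3\varepsilon$ for $W$. Form a simple graph by including each edge $\{x,y\}$ independently with probability $W(x,y)$. By Hoeffding's inequality and a union bound, some outcome satisfies $\max_{S,T}|(A-W)[\mathbf 1_S,\mathbf 1_T]|=O(n^{-1/2})$. For these partitions, passing from $W$ to $A$ changes $\mathrm{irr}_q$ by $O(m_0^2n^{-1/2})$. This is less than $\varepsilon$ when $n$ is large, so $m(q,\varepsilon)\ge2^{c_0q/\varepsilon^2}$.

For $q>q_0$, monotonicity gives $m(q,\varepsilon)\ge m(q_0,\varepsilon)\ge q_0$, provided $\varepsilon_0^2\le c_0$. ∎

## 5 Algorithm for Graded Regularity

**Theorem 5.1.** *There is a randomized algorithm that, given a graph and an integer $r\ge1$, uses $O(\min\{r,\log n\}\,n^2\log n)$ arithmetic operations and returns a partition $\mathcal P$ with at most $64^r$ parts. With probability $1-O(1/n)$,*
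$$\mathrm{irr}_q(\mathcal P)\le3\sqrt{q/r}\quad\text{for all }q\ge1\text{ simultaneously}.$$
*The algorithm can be made deterministic at the cost of a factor $n$ in the number of operations.*

Taking $r=\lceil9q/\varepsilon^2\rceil$ matches Theorem 4.1 throughout its exponential range. The algorithm repeatedly splits each part along a principal component of its neighborhoods, as in PCA trees [VKD09]. Decompositions into pieces of small covariance also arise from the pinning lemma; see [CH19].

Define $\Gamma_j:L_2(V_j)\to L_2(Z)$ by
$$\Gamma_jf=\mathbb E_{u\in V_j}\big[f(u)(R-\Pi_{\mathcal P}R)(u,\cdot)\big].$$
Let $\lambda_j=\|\Gamma_j\|_{\mathrm{op}}^2\le1/4$ and $\Lambda(\mathcal P)=\sum_jw_j\lambda_j$.

**Lemma 5.2.** *For every $q\ge1$, $\mathrm{irr}_q(\mathcal P)\le\sqrt{2q\Lambda(\mathcal P)}$.*

*Proof.* Put $s_b=\mathbf 1_{S_b}$ and $h_{b,j}(v)=\mathbb E_{u\in V_j}(s_b-\Pi_{\mathcal P}s_b)(u)A(u,v)$. This is the "out" half of $\Gamma_j(s_b-\Pi_{\mathcal P}s_b)$. Since $s_b$ has variance at most $1/4$ on $V_j$, we get $\|h_{b,j}\|_2^2\le\lambda_j/2$.

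Apply (1) on each block. The first terms contribute at most
$$\sum_jw_j\,\mathbb E_v\max_b|h_{b,j}(v)|\le\sum_jw_j\sqrt{q\lambda_j/2}\le\sqrt{q\Lambda/2}.$$
The second terms obey the same bound, using the "in" half. ∎

*Proof of Theorem 5.1.* If $64^r\ge n$, return the singletons. Otherwise start from $\mathcal P=\{V\}$ and repeat the following round.

1. On each part with $\lambda_j>0$, find $f\in L_2(V_j)$ with $\|f\|_2=1$ and $\|\Gamma_jf\|_2^2\ge\lambda_j/2$.
2. Round $f$ to the nearest multiple of $1/2$, obtaining $\hat f$, and split the part by the value of $\hat f$. Call the resulting partition $\mathcal Q$.
3. If the energy of $\mathcal Q$ exceeds that of $\mathcal P$ by at most $1/(4r)$, keep $\mathcal P$ and stop. Otherwise replace $\mathcal P$ by $\mathcal Q$.

Finally, merge all parts of measure less than $(r5^r)^{-2}$ into one.

*Regularity.* We have $\|\hat f\|_2\le5/4$ and $\|\Gamma_j\hat f\|_2\ge(2^{-1/2}-1/4)\sqrt{\lambda_j}$. Since $\hat f$ is constant on parts of $\mathcal Q$, Cauchy–Schwarz shows that the energy gained on $V_j$ is at least $w_j\|\Gamma_j\hat f\|_2^2/\|\hat f\|_2^2\ge w_j\lambda_j/8$. The total gain over all rounds is at most $1/4$, so the loop stops within $r$ rounds, and then $\Lambda\le2/r$.

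*Size.* Within a part, let $p_i=\Pr[2\hat f=i]$. Then
$$\Big(\sum_i\sqrt{p_i}\Big)^2\le\Big(\sum_ip_i(1+i^2)\Big)\sum_{i\in\mathbb Z}\frac1{1+i^2}\le\frac{29}4\,\pi\coth\pi<25.$$
Hence $\sum_j\sqrt{w_j}\le5^r$ when the loop stops. The merged parts have total measure at most $1/r$, and at most $r25^r$ others remain. So the output has at most $64^r$ parts and satisfies $\Lambda\le9/(4r)$. Lemma 5.2 gives the claimed irregularity.

*Time.* Implement step 1 by the power method on $\Gamma_j^*\Gamma_j$. Each iteration costs $O(|V_j|n)$ operations. If the starting unit vector has overlap at least $n^{-4}$ with a top eigenvector, then $O(\log n)$ iterations suffice. A random start fails this condition with probability $O(n^{-3})$, and there are at most $nr$ calls. Some normalized coordinate vector always satisfies it, so trying them all gives a deterministic algorithm. ∎

Lemma 5.2 also shows that $2n$ groups suffice for intermediate regularity in Theorem 3.2(c), at a polynomial loss in $\varepsilon$.

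**Corollary 5.3.** *If a neighborhood predictor is $\varepsilon$-multicalibrated for the class $\{R(\cdot,z):z\in Z\}$, then its level sets satisfy $\mathrm{irr}_1(\mathcal P)\le(2\varepsilon)^{1/4}$.*

*Proof.* Let $C_j(z,z')$ be the covariance of $R(u,z)$ and $R(u,z')$ over $u\in V_j$. This is the kernel of $\Gamma_j\Gamma_j^*$. For $c=R(\cdot,z')$ and the corresponding refinement $\mathcal Q$,
$$C_j(z,z')=\mathbb E_{u\in V_j}\big[(c_u-\tfrac12)\,\big((\Pi_{\mathcal Q}-\Pi_{\mathcal P})R\big)(u,z)\big].$$
So (2) gives $\sum_jw_j\|C_j\|_1\le2\varepsilon$. Since $\lambda_j^2\le\|C_j\|_2^2\le\|C_j\|_1/4$, we get $\Lambda^2\le\varepsilon/2$. Now apply Lemma 5.2. ∎

## 6 Intermediate Regularity via Subgraph Counts

In this section $A$ is symmetric. Let $H$ be a simple graph on $[h]$, and draw $j_1,\dots,j_h$ independently with probabilities $w_j$. Let $\tau_H$ be the mean of $\prod_{ab\in E(H)}A(u_a,u_b)$ over independent uniform $u_a\in V_{j_a}$. Let $\bar\tau_H$ be the corresponding product of block densities, and put $\eta_H=\mathbb E|\tau_H-\bar\tau_H|$.

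The following is an analogue of the Chung–Graham–Wilson theorem [CGW89].

**Theorem 6.1.** *For every partition $\mathcal P$ and every $H$, we have $\eta_H\le|E(H)|\,\mathrm{irr}_1(\mathcal P)$. Conversely, $\mathrm{irr}_1(\mathcal P)\le3\eta_{C_4}^{1/8}$.*

The first claim is the usual telescoping argument. For the converse we pass to pairs of vertices from a common part, where the squared local counts add up to one global count.

*Proof.* Replace $A$ by $A_{\mathcal P}$ one edge at a time. Once the other vertices are fixed, the term for the edge $ab$ is $M(u_a,u_b)s(u_a)t(u_b)$ with $s,t:V\to[0,1]$. Moving the expectation over the other vertices outside the absolute value bounds this term's contribution by $\mathrm{irr}_1(\mathcal P)$.

For the converse, write $\eta=\eta_{C_4}$. Consider the probability space obtained by drawing $j$ with probability $w_j$ and then independent uniform $u,u'\in V_j$. On it, let $X$ be the operator with kernel $A(u,v)A(u',v')$. Let $Y=\Pi X\Pi$, where $\Pi$ is conditional expectation given $j$. In the Schatten $4$-norm,
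$$\|X\|_{S_4}^4-\|Y\|_{S_4}^4=\mathbb E[\tau_{C_4}^2-\bar\tau_{C_4}^2]\le2\eta.$$
The Clarkson–McCarthy inequality [McC67] states that
$$\Big\|\frac{X+Y}2\Big\|_{S_4}^4+\Big\|\frac{X-Y}2\Big\|_{S_4}^4\le\frac{\|X\|_{S_4}^4+\|Y\|_{S_4}^4}2.$$
The first term is at least $\|Y\|_{S_4}^4$, because $Y=\Pi\frac{X+Y}2\Pi$. Thus $\|X-Y\|_{\mathrm{op}}\le2\eta^{1/4}$.

Fix indicators $s,t$, and write $\bar s=\Pi_{\mathcal P}s$ and $\bar t=\Pi_{\mathcal P}t$. Let $b$ and $\bar b$ be the means of $s(u)A(u,v)t(v)$ and $s(u)A_{\mathcal P}(u,v)t(v)$ on a block drawn with probability $w_jw_k$. Then
$$\mathbb E[b^2-\bar b^2]=(X-Y)[s\otimes s,\ t\otimes t],\qquad\mathbb E[b\bar b-\bar b^2]=(X-Y)[s\otimes\bar s,\ t\otimes\bar t].$$
Subtracting twice the second identity from the first gives $\mathbb E(b-\bar b)^2\le6\eta^{1/4}$. This suffices, since $\mathrm{irr}_1(\mathcal P)=\max_{s,t}\mathbb E|b-\bar b|$. ∎

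## 7 Hardcore Sets of Optimal Density

Fix any distribution on a finite population $\mathcal X$, a class $\mathcal C\subseteq[0,1]^{\mathcal X}$, and a target $p^*:\mathcal X\to[0,1]$. Let $R_T(\mathcal C)$ consist of the circuits that read their input through $T$ gates from $\mathcal C$ and perform $\mathrm{poly}(T)$ arithmetic, comparison, and Boolean operations, with real constants allowed. Call a set $S$ *$\gamma$-hardcore* if
$$|\mathrm{Cov}(c,p^*\mid S)|<\gamma\,\mathrm{Var}(p^*\mid S)\quad\text{for all }c\in\mathcal C.$$

**Theorem 7.1.** *For $\alpha>0$ and $0<\gamma\le1/3$, there is $T=O(\alpha^{-2}\gamma^{-3})$ with the following property. If $\mathbb E(p^*-\breve p)^2>\alpha$ for all $\breve p\in R_T(\mathcal C)$, then some $\gamma$-hardcore set has probability at least $\alpha\gamma/4$.*

*For $\alpha\le1/5$ and $\gamma\le1/6$, there is an instance satisfying the hypothesis for every $T$ in which all $\gamma$-hardcore sets have probability at most $70\alpha\gamma$.*

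The proof in [DLLT23] selects one level set. We take a union of level sets, admitting each within a window proportional to its own variance. The circuit comes from the split-and-merge method of [MM02], which [GKRSW22] applied to multicalibration.

*Proof.* Suppose there is no such set. Consider a partition whose cells have probabilities $w_j$, and on which $p^*$ has means $\mu_j$ and variances $v_j$. Assume $\Phi=\sum_jw_jv_j>\alpha$. Let $\kappa_j$ be the supremum over $c\in\mathcal C$ of $|\mathrm{Cov}(c,p^*)|$ on cell $j$.

For $t\in[-1/2,3/2]$, let $S_t$ be the union of the cells with $|\mu_j-t|\le\gamma v_j/2$. Then $\int\Pr[S_t]\,dt=\gamma\Phi$. Call $t$ *heavy* if $\Pr[S_t]\ge\alpha\gamma/4$. Let $\ell_j\le\gamma v_j$ be the measure of the heavy $t$ for which $S_t$ contains cell $j$. Then
$$\sum_jw_j\ell_j\ge\gamma\Phi-\alpha\gamma/2\ge\gamma\Phi/2.$$

For heavy $t$, some $c$ has $|\mathrm{Cov}(c,p^*\mid S_t)|\ge\gamma\,\mathrm{Var}(p^*\mid S_t)\ge\gamma\,\mathbb E[v_j\mid S_t]$. In the law of total covariance, the between-cell term has absolute value at most $\mathbb E[\,|\mu_j-t|\mid S_t]\le\frac\gamma2\mathbb E[v_j\mid S_t]$. Hence $\mathbb E[\kappa_j\mathbf 1_{S_t}]\ge\frac\gamma2\mathbb E[v_j\mathbf 1_{S_t}]$. Integrating over heavy $t$ gives $\sum_jw_j\ell_j\kappa_j\ge\frac12\sum_jw_j\ell_j^2$. By Cauchy–Schwarz,
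$$\sum_jw_j\kappa_j^2\ge\frac14\sum_jw_j\ell_j^2\ge\frac{\gamma^2\Phi^2}{16}.$$

Every $c$ is an average of its thresholds $\mathbf 1[c>\theta]$, and $\mathcal X$ is finite. So on cell $j$, some such threshold has covariance with $p^*$ at least $\kappa_j$ in absolute value. Splitting each cell by its threshold lowers $\Phi$ by at least $4\sum_jw_j\kappa_j^2\ge\gamma^2\Phi^2/4$. Next merge the cells whose means lie in the same interval of a grid of mesh $\alpha\gamma/2$. This raises $\Phi$ by at most $\alpha^2\gamma^2/16$ and leaves $O(1/(\alpha\gamma))$ cells.

Each round thus raises $1/\Phi$ by at least $\gamma^2/8$ and uses one $\mathcal C$-gate per cell. Starting from one cell, we reach $\Phi\le\alpha$ within $O(1/(\alpha\gamma^2))$ rounds. The circuit that outputs the final cell mean contradicts the hypothesis.

For the second claim, let $N=\lceil1/\gamma\rceil$. An individual is a pair $(j,b)$. With probability $1-5\alpha$ it is $(0,0)$. Otherwise $j$ is uniform on $[N]$ and $b\sim\mathrm{Ber}(t_j)$, where $t_j=1/3+j/(3N)$. Let $p^*=b$, and let $\mathcal C$ contain all $[0,1]$-valued functions of $j$. Every circuit has squared error at least $5\alpha\cdot2/9>\alpha$.

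Let $S$ be hardcore. Conditioning on $S$ throughout, put $\mu=\mathbb E[b\mid j]\in\{0,t_j,1\}$ and $\nu=\mathbb E\,b$. The function $c=\mathbf 1[\mu>\nu]$ gives
$$\tfrac12\mathbb E|\mu-\nu|=\mathbb E(\mu-\nu)_+<\gamma\nu(1-\nu).$$
If $\nu\le1/6$, then $(\mu-\nu)_+\ge\mu/2$, which contradicts this. The case $\nu\ge5/6$ is symmetric. By Markov's inequality, at least half of $S$ has $|\mu-\nu|<\gamma$, and there $\mu=t_j$. At most $7\gamma N$ indices have $|t_j-\nu|<\gamma$, so $\Pr[S]\le70\alpha\gamma$. ∎
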